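\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage[numbers,sectionbib]{natbib}

\newcommand{\ocmax}{c^{O}_{max}}
\newcommand{\ocmin}{c^{O}_{min}}
\newcommand{\acmax}{c^{N}_{max}}
\newcommand{\acmin}{c^{N}_{min}}
\newcommand{\wrs}{\boldsymbol{\omega}}
\newcommand{\owa}{\boldsymbol{\alpha}}
\newcommand{\sumowa}{$\Sigma$-OWA}

\title{Assigning Indivisible Goods with Non-Increasing Order Weighted Averages:\\ A Simpler Proof of Polynomial Time Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
When papers are distributed among referees, each referee's share can be scored by an order weighted average (OWA) of the utilities of the papers in it. Lian, Mattei, Noble, and Walsh showed that, for non-negative utilities and non-increasing, non-negative weights, the sum of these scores can be maximized in polynomial time under upper and lower capacities on both sides. Their proof builds a gadget for each referee that matches papers to the positions of the OWA vector. We give a proof in which no paper is matched to a position. A telescoping sum expresses the score through the number of papers of each rank or better, and these numbers are the flows along a path. It is therefore enough to take the usual network for the utilitarian assignment and stretch each referee's node into a path.
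\end{abstract}

\section{Introduction}

A program chair must find enough referees for every paper, keep every referee's load within bounds, and respect the bids as far as possible. Maximizing total utility is a textbook flow problem, but it may give all the popular papers to a few referees. Lian et al.~\cite{LMNW18} proposed to discount each referee's second best paper, third best paper, and so on, by a non-increasing sequence of weights. They call an assignment that maximizes the sum of the discounted utilities a \sumowa{} assignment, and their main theorem is that one can be found in polynomial time.

The difficulty is that the weight of a paper depends on which other papers the referee receives. Lian et al.\ let the flow choose a weight for each paper. They must then prevent it from using a weight or a paper twice, and argue that an optimal flow pairs weights with papers in sorted order. Both tasks disappear if we count papers instead of sorting them.

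\smallskip
\noindent
\textbf{Contributions.}
We give a short proof of the theorem of Lian et al.\ (Theorem~\ref{thm:main}). It consists of one identity and one application of flow conservation, and its only outside ingredient is the minimum cost flow algorithm that the original proof also calls. It covers individual upper and lower capacities, conflicts of interest, any number of ranks, and an individual non-increasing, non-negative OWA vector for each referee. It also yields their extension to repeated assignments. The identity and the network devices are known from other problems (Section~\ref{sec:related}); our contribution is to combine them into a proof of this theorem.

Like Lian et al., we treat the papers as goods, so utilities are non-negative. Our proof also allows negative utilities for any referee whose load is fixed or whose weights are all equal (Corollary~\ref{cor:general}). With no restriction on signs the problem is NP-hard (Proposition~\ref{prop:hard}).

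\section{Preliminaries}

We use the model of \cite{LMNW18} and speak of agents and objects. There is a set $N$ of $n$ agents and a set $O$ of $m$ objects. Agent $i$ gives each object $j$ that is acceptable to her a rank $r_i(j) \in \{1,\ldots,\Delta\}$, where rank $1$ is best and $\Delta$ is part of the input. She has utility $u_i(k)$ for an object of rank $k$, where $u_i(1) \geq \cdots \geq u_i(\Delta)$. Outside Section~\ref{sec:general} we assume $u_i(\Delta) \geq 0$.\footnote{The formal definition in \cite{LMNW18} says only that utilities are real, while the conclusions of that paper state that the method treats them as positive. The proof there relies on the sign when it asserts that the OWA positions fill in order: an object of negative utility would be routed to the smallest available weight.} All numbers in the input are rational.

\subsection{Side Constraints and Feasible Assignments}

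An assignment $A$ is a set of pairs $(i,j)$ with $j$ acceptable to $i$. We write $A(i,:)$ for the objects of agent $i$ and $A(:,j)$ for the agents of object $j$. Given non-negative integer capacities, $A$ is \emph{feasible} if, for all $i \in N$ and $j \in O$,
\[
\acmin(i) \leq |A(i,:)| \leq \acmax(i)
\qquad\text{and}\qquad
\ocmin(j) \leq |A(:,j)| \leq \ocmax(j).
\]
We abbreviate $d_i = \acmax(i)$.

\subsection{Circulations}

Consider a directed graph, possibly with parallel arcs, in which every arc has an integer lower bound, an integer upper bound, and a rational profit per unit of flow. A \emph{circulation} gives each arc a flow within its bounds so that inflow equals outflow at every node. In polynomial time one can find an integral circulation of maximum total profit, or determine that no circulation exists \cite{AMO93}. This is the minimum cost flow problem with the signs of the costs reversed.

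\section{Background and Related Work}\label{sec:related}

The utilitarian assignment of papers to referees is solvable in polynomial time \cite{Tay08}, while egalitarian and leximin assignments are NP-hard to find in general \cite{GKKMM10}. OWAs are due to Yager \cite{Yag88}. Skowron et al.~\cite{SFL16} sum the agents' OWA scores to choose one set of items for a whole group, and Lian et al.~\cite{LMNW18} brought this objective to assignments. Theirs is the only earlier proof of Theorem~\ref{thm:main} that we know, and we compare with it in Section~\ref{sec:compare}. Applying an OWA across the agents, rather than within each agent's share, gives a different problem \cite{HOR25}.

We borrow two ideas. The first is to write an OWA score in terms of the utility gaps between consecutive ranks. This identity, Lemma~\ref{lem:count} below, underlies the integer program that Peters \cite{Pet18} uses to compute OWA-based committees for single-peaked voters. The second is the standard encoding of a concave profit by parallel unit arcs \cite[Ch.~14]{AMO93}. Celis et al.~\cite{CSV18} arrange parallel arcs along paths to compute rankings under fairness constraints, and Panda et al.~\cite{PSLN25} arrange them along laminar families of groups to compute group fair matchings. These networks are the closest to ours. We prove what we need of both ideas.

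\section{\sumowa{} Assignments}

Each agent $i$ has an OWA vector $\owa_i = (\alpha_{i,1},\ldots,\alpha_{i,d_i})$, listed in the input, with $\alpha_{i,1} \geq \cdots \geq \alpha_{i,d_i} \geq 0$.\footnote{In particular $d_i$ is finite. Any other upper bound that is infinite can be replaced by $\sum_i d_i$.} For a feasible assignment $A$, let $\wrs_i(A) = (\omega_{i,1},\omega_{i,2},\ldots)$ list her utilities for the objects in $A(i,:)$ from best rank to worst. Her score is
\[
\owa_i \cdot \wrs_i(A) = \sum_{p=1}^{|A(i,:)|} \alpha_{i,p}\,\omega_{i,p}.
\]

\begin{center}
\fbox{\begin{minipage}{0.95\columnwidth}
\textsc{\sumowa{} Assignment}
\smallskip\\
\begin{tabular}{l p{0.8\linewidth}}
Input: & Agents, objects, ranks, utilities, capacities, and a non-increasing, non-negative OWA vector $\owa_i$ for each agent $i$.\\
Question: & Which feasible assignment $A$ maximizes $\sum_{i \in N} \owa_i \cdot \wrs_i(A)$?
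\end{tabular}
\end{minipage}}
\end{center}

\subsection{Counting Instead of Sorting}

Put $u_i(\Delta+1) = 0$. For $1 \leq k \leq \Delta$ define the \emph{gap} and the \emph{count}
\[
\delta_{i,k} = u_i(k) - u_i(k+1),
\qquad
t_{i,k}(A) = |\{ j \in A(i,:) : r_i(j) \leq k \}|.
\]
Each object of rank $k$ or better earns the gap $\delta_{i,k}$, and together these objects hold the first $t_{i,k}(A)$ weights.

\begin{example}
Let the utilities be $(5,3,1,0)$, so that the gaps are $(2,2,1,0)$, and let the weights be $(1,\frac12,\frac13)$. An agent with objects of ranks $1$, $1$, and $3$ has counts $(2,2,3,3)$. Her score is
\[
5 + \tfrac12 \cdot 5 + \tfrac13 \cdot 1
\;=\; 2\,(1+\tfrac12) + 2\,(1+\tfrac12) + 1\,(1+\tfrac12+\tfrac13) + 0\,(1+\tfrac12+\tfrac13).
\]
\end{example}

\begin{lemma}\label{lem:count}
For every feasible assignment $A$ and every agent $i$,
\[
\owa_i \cdot \wrs_i(A) = \sum_{k=1}^{\Delta} \; \sum_{p=1}^{t_{i,k}(A)} \alpha_{i,p}\,\delta_{i,k}.
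\]
\end{lemma}

\begin{proof}
Let the $p$-th best object of $i$ have rank $\ell$. Then $p \leq t_{i,k}(A)$ exactly when $k \geq \ell$, so the coefficient of $\alpha_{i,p}$ on the right is $\delta_{i,\ell} + \cdots + \delta_{i,\Delta} = u_i(\ell) = \omega_{i,p}$. Weights with $p > |A(i,:)|$ occur on neither side. \qed
\end{proof}

\section{An Algorithm for \sumowa{} Assignments}

We give each term $\alpha_{i,p}\,\delta_{i,k}$ its own arc and let flow conservation do the counting.

\begin{theorem}\label{thm:main}
For non-negative utilities and non-increasing, non-negative OWA vectors, one can in polynomial time find a \sumowa{} assignment or determine that no feasible assignment exists.
\end{theorem}

\begin{proof}
Take a hub $s$, a node for each object $j$, and nodes $v_{i,1},\ldots,v_{i,\Delta+1}$ for each agent $i$. Join them as follows (see Figure~\ref{fig:path}).
\[
\renewcommand{\arraystretch}{1.2}
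\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\hline
\text{Arc} & \text{One for each} & \text{Bounds} & \text{Profit}\\
\hline
s \to v_{i,\Delta+1} & i & [\acmin(i),\acmax(i)] & 0\\
v_{i,k+1} \to v_{i,k} & i,\ k \leq \Delta,\ p \leq d_i & [0,1] & \alpha_{i,p}\,\delta_{i,k}\\
v_{i,r_i(j)} \to j & \text{acceptable pair } (i,j) & [0,1] & 0\\
j \to s & j & [\ocmin(j),\ocmax(j)] & 0\\
\hline
\end{array}
\]
The network has polynomial size, since $d_i$ is the length of $\owa_i$. Call the $d_i$ parallel arcs from $v_{i,k+1}$ to $v_{i,k}$ the \emph{link} $(i,k)$.

Integral flows on the arcs $v_{i,r_i(j)} \to j$ describe an assignment $A$. Given these flows, conservation holds at all nodes if and only if each link $(i,k)$ carries $t_{i,k}(A)$ units, each arc $s \to v_{i,\Delta+1}$ carries $|A(i,:)|$, and each arc $j \to s$ carries $|A(:,j)|$. The bounds on the last two kinds of arc say that $A$ is feasible, and then $t_{i,k}(A) \leq d_i$. So an integral circulation is precisely a feasible assignment $A$ together with a choice of any $t_{i,k}(A)$ arcs in each link $(i,k)$.

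As $\delta_{i,k} \geq 0$ and $\owa_i$ is non-increasing, a most profitable choice is $p = 1,\ldots,t_{i,k}(A)$. By Lemma~\ref{lem:count} the total profit is then $\sum_{i} \owa_i \cdot \wrs_i(A)$. Hence an integral circulation of maximum profit gives a \sumowa{} assignment, and if there is no circulation then there is no feasible assignment. \qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth, semithick,
  nd/.style={circle, draw, fill=gray!15, minimum size=7.5mm, inner sep=0pt},
  lb/.style={font=\scriptsize, inner sep=1.5pt}]
  \node[nd] (s)  at (0,0)    {$s$};
  \node[nd] (v4) at (2.2,0)  {$v_{i,4}$};
  \node[nd] (v3) at (5,0)    {$v_{i,3}$};
  \node[nd] (v2) at (7.8,0)  {$v_{i,2}$};
  \node[nd] (v1) at (10.6,0) {$v_{i,1}$};
  \node[nd] (o4) at (5,-1.8)    {$j_4$};
  \node[nd] (o3) at (7.2,-1.8)  {$j_3$};
  \node[nd] (o2) at (8.4,-1.8)  {$j_2$};
  \node[nd] (o1) at (10.6,-1.8) {$j_1$};
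  \draw[->] (s) -- (v4);
  \foreach \x/\y in {4/3, 3/2, 2/1} {
    \draw[->] (v\x) to[bend left=38]  node[lb, above] {$\alpha_{i,1}\delta_{i,\y}$} (v\y);
    \draw[->] (v\x) to                node[lb, above] {$\alpha_{i,2}\delta_{i,\y}$} (v\y);
    \draw[->] (v\x) to[bend right=38] node[lb, above=1.5pt] {$\alpha_{i,3}\delta_{i,\y}$} (v\y);
  }
  \draw[->] (v3) -- (o4);
  \draw[->] (v2) -- (o3);
  \draw[->] (v2) -- (o2);
  \draw[->] (v1) -- (o1);
  \draw (o4) -- (5,-2.5);
  \draw (o3) -- (7.2,-2.5);
  \draw (o2) -- (8.4,-2.5);
  \draw[->] (o1) -- (10.6,-2.5) -- (0,-2.5) -- (s);
\end{tikzpicture}
\caption{The path of an agent $i$ with $\Delta = d_i = 3$ who ranks $j_1$ first, $j_2$ and $j_3$ second, and $j_4$ third. Labels are profits. The hub and the objects are shared by all agents, and the four arcs back to $s$ are drawn together.}
\label{fig:path}
\end{figure}

\subsection{Generalizations}\label{sec:general}

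Lian et al.\ extend their theorem in two ways. The first, individual OWA vectors, is already part of Theorem~\ref{thm:main}. The second lets agent $i$ receive object $j$ several times, say between $y_{i,j}$ and $z_{i,j}$ times. For this we give the arc $v_{i,r_i(j)} \to j$ the bounds $[y_{i,j},z_{i,j}]$ and count objects with multiplicity. The lemma and the proof are otherwise unchanged.

We can also relax the assumption $u_i(\Delta) \geq 0$. Without it only the last gap $\delta_{i,\Delta}$ can be negative, so we need only check that the first $t_{i,\Delta}(A)$ arcs remain a best choice in the link $(i,\Delta)$. If $\acmin(i) = \acmax(i)$, then all arcs of this link are used and there is no other choice. If $\owa_i$ is constant, then all choices have the same profit. This proves the following.

\begin{corollary}\label{cor:general}
Theorem~\ref{thm:main} remains true when each acceptable pair $(i,j)$ has its own lower and upper bound on the number of times it is assigned. Moreover, negative utilities may be allowed for every agent whose load is fixed or whose OWA vector is constant.
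\end{corollary}

Unless $\mathrm{P} = \mathrm{NP}$, no proof can drop the assumption on signs altogether. To see this we adapt a reduction that Deng et al.~\cite{DLR23} give for generalized load balancing.

\begin{proposition}\label{prop:hard}
If negative utilities and variable loads are both allowed, then \textsc{\sumowa{} Assignment} is NP-hard, even with $\Delta = 2$ and all objects acceptable.
\end{proposition}

\begin{proof}
Given sets $S_1,\ldots,S_n$ with union $O$, it is NP-hard to find a smallest subfamily that covers $O$ \cite{Kar72}. Let each object require exactly one agent. Agent $i$ has capacities $[0,m]$, OWA vector $(2,1,\ldots,1)$, utility $-1$ for the objects in $S_i$, and utility $-(n+1)$ for the others.

If every agent $i$ receives only objects from $S_i$, then the objective is $-m-c \geq -m-n$, where $c$ is the number of agents who receive something, and the sets of these $c$ agents form a cover. Conversely, every cover yields such an assignment that uses only agents of the cover. Any other feasible assignment has objective at most $-(m-1)-(n+1)-1 < -m-n$. So an optimal assignment gives a smallest cover. \qed
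\end{proof}

\section{Comparison with the Original Proof}\label{sec:compare}

The gadget of Lian et al.\ has three layers for each agent: a node for every OWA position, a node for every pair of a position and an object, and a private copy of every object. A flow encodes an assignment together with a matching of each agent's objects to positions, and its value depends on that matching. A complete proof along these lines must establish three things:
\begin{enumerate}
\item no position, and no object, is used twice by the same agent;
\item some optimal matching uses an initial segment of the positions; and
\item some such matching puts better objects in earlier positions, which is the rearrangement inequality.
\end{enumerate}
One can shrink the gadget, for instance by contracting its middle layer or by merging the copies of objects of equal rank, but the flow still chooses a matching and these three steps remain.

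Our network contains no such matching. The first step is not needed, because a pair $(i,j)$ is a single unit arc, as in the utilitarian network. The second becomes the remark that the $t$ largest entries of a non-increasing list are its first $t$ entries. The third, an optimization over permutations, gives way to the telescoping sum of Lemma~\ref{lem:count}, which is an equality for every feasible assignment. Both proofs call a minimum cost flow algorithm once. Some tool of this kind is to be expected, since the case in which all capacities are $[0,1]$ is maximum weight bipartite matching.

The network is also smaller than the original one. Table~\ref{tab:size} gives the sizes in general and for the dimensions of the conference data discussed in \cite{LMNW18}, where the flow implementation is reported to have crashed with 16GB of memory. These figures are counts; we have not run experiments.

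\begin{table}[t]
\centering
\caption{Network sizes when all objects are acceptable and $d_i = d$ for all $i$. The numerical columns are for $n = 146$, $m = 175$, $d = 7$, and $\Delta = 4$.}
\label{tab:size}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llrlr}
\hline
Network & Nodes & & Arcs & \\
\hline
Lian et al. & $n(d+1)(m+1)+m+2$ & 205,745 & $n+m+nm+nd(2m+1)$ & 384,593\\
Theorem~\ref{thm:main} & $n(\Delta+1)+m+1$ & 906 & $n+m+nm+nd\Delta$ & 29,959\\
Utilitarian & $n+m+1$ & 322 & $n+m+nm$ & 25,871\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

For goods and non-increasing weights, an agent's OWA score is a sum of concave functions of nested counts, and nested counts are the flows along a path. This is all that is needed to reduce the \sumowa{} assignment problem to minimum cost flow. The argument also bears on the question about chores with which Lian et al.\ close. If chores are modeled by negative utilities under the same objective, the problem stays polynomial when loads are fixed and is NP-hard when they may vary. It remains to be tested how the smaller network compares in practice with the integer program that they used.

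\end{document}
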